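# Deviation inequalities with tensor norms for Banach space valued orthomartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Hanson–Wright inequality, and Latała's moment estimate for Gaussian chaos of any order, to maxima of orthomartingales with values in a smooth Banach space. The bounds involve tensor norms of the array of increments, need no stationarity, and have constants independent of the order of the moment. In Hilbert spaces they are optimal for every array, up to such constants. For commuting filtrations and 2-smooth spaces we deduce an inequality of Bernstein type with conditional variances. We give applications to linear regression and to Gaussian chaos with predictable coefficients.

## 1. Introduction and main results

A martingale with small increments has Gaussian tails on the scale of its quadratic variation. Precise forms of this principle can be found in [6, 9, 15, 21], and Nagaev [20] gave one suited to heavy tails. Giraudo [11] carried Nagaev's inequality over to smooth Banach spaces and, under a stationarity assumption, to orthomartingales: fields indexed by $\mathbb Z^d$ that are martingales in each coordinate. Further multiparameter inequalities were proved in [8, 12, 13, 18, 22].

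For $d\ge2$ the principle itself fails. The normalized sum of the products of independent signs $\varepsilon^1_{i_1}\cdots\varepsilon^d_{i_d}$ over a large box has tails of order $\exp(-cx^{2/d})$. The exponential inequality of [12] has this exponent, and no bound in terms of the square function alone can do better.

For Gaussian chaos the passage from the exponent $2$ to $2/d$ is completely understood. Extending [14], Latała [17] proved that for deterministic real coefficients and $q\ge 2$,
$$
\Big\|\sum_{\mathbf i}a_{\mathbf i}\,g^1_{i_1}\cdots g^d_{i_d}\Big\|_q\asymp_d\sum_{\mathcal P}q^{|\mathcal P|/2}\,|a|_{\mathcal P}. \tag{1.1}
$$
Here $\mathcal P$ runs over the partitions of $[d]=\{1,\dots,d\}$, and $|a|_{\mathcal P}$ is the norm of $a$ as a multilinear form with one Euclidean argument for each block. Analogues exist for $U$-statistics [1, 10], exponential chaos [2] and Banach space valued Gaussian chaos [3]. All of them concern independent variables. Three questions arise.

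- Does a bound like (1.1) follow from the orthomartingale property alone?
- Does it hold in smooth Banach spaces, which need not be UMD [5], so that the usual decoupling theorems do not apply?
- What is the exact dependence on $q$ in a Nagaev inequality with weight $u^{q-1}$?

We answer the first two positively, and settle the third for bounds in terms of the increments in Hilbert spaces. For real-valued fields, large departures from Gaussian decay must therefore come from heavy slices or from a correlation of the increments with a product tensor.

The proof sums one direction at a time and shows that a suitable norm $N_q$ is stable under this operation. To bound a supremum of multilinear forms on an event of probability $e^{-q}$, we add Laplace noise to the optimal test vectors and reveal the result at time zero. This costs a relative entropy of order $q$. Dividing each increment by the one-step likelihood ratio essentially restores the martingale property. The remainder is a contraction of the array with a vector of length about $\sqrt q$, and this creates the new blocks.

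Perturbing test vectors is the PAC-Bayesian device of Catoni and Giulini [7], which Aden-Ali [4] used to reprove the upper bound in (1.1). The use of conditioning and of the chain rule for entropy is in the spirit of Marton [19].

Subsection 1.1 defines the norms and treats sequences, and Subsection 1.2 treats random fields. Applications are given in Section 2 and proofs in Section 3.

### 1.1. Martingale differences sequences

**Definition 1.1.** Let $1<r\le2$ and $D\ge1$. A real separable Banach space $B$ is *$(r,D)$-smooth* if all $B$-valued martingale differences sequences satisfy
$$
\mathbb E\Big\|\sum_jZ_j\Big\|^r\le D^r\sum_j\mathbb E\|Z_j\|^r. \tag{1.2}
$$

Every separable $r$-smooth space has this property for some $D$ (see [11, 23]). Throughout, $B$ is $(r,D)$-smooth and $q\ge2$. The letters $C,c$ denote positive constants that depend **only on $d$, $r$ and $D$** and may change from line to line.

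An *array of order $d$* is a family $x=(x_{\mathbf i})$ in $B$ indexed by a finite product $A_1\times\dots\times A_d$. An array of order $0$ is a vector. A *slice* is obtained by fixing one coordinate. For $J\subset[d]$ we write $\mathbf i_J=(i_k)_{k\in J}$ and $A_J=\prod_{k\in J}A_k$. We put $|x|_r=(\sum\|x_{\mathbf i}\|^r)^{1/r}$.

**Definition 1.2.** A *scheme* $\pi=(K,L,\mathcal P)$ consists of disjoint sets $K,L\subset[d]$ and a partition $\mathcal P$ of $[d]\setminus(K\cup L)$. Any of the three may be empty. Set $\deg\pi=|K|+|\mathcal P|/2$ and
$$
|x|_\pi=\max_{\mathbf i_K}\ \sup_{(u^J)}\Bigg(\sum_{\mathbf i_L}\Big\|\sum_{\mathbf i_{[d]\setminus(K\cup L)}}x_{\mathbf i}\prod_{J\in\mathcal P}u^J_{\mathbf i_J}\Big\|^r\Bigg)^{1/r},
$$
where $u^J$ ranges over the Euclidean unit ball of $\mathbb R^{A_J}$. Finally, let
$$
N_q(x)=\max_\pi\,q^{\deg\pi}|x|_\pi .
$$

For $d=0$ we have $N_q(x)=\|x\|$. For $d=1$,
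$$
N_q(x)=\max\Big\{|x|_r,\ \sqrt q\sup_{\|f\|_{B^*}\le1}\Big(\sum_jf(x_j)^2\Big)^{1/2},\ q\max_j\|x_j\|\Big\}.
$$
For real arrays we always take $r=2$. A nonempty $L$ can then be turned into one more block without changing $|x|_\pi$, so only schemes with $L=\emptyset$ matter. For a real matrix whose rows and columns have largest Euclidean norm $\varrho(x)$,
$$
N_q(x)=\max\big\{q^{1/2}|x|_2,\ q\|x\|_{\rm op},\ q^{3/2}\varrho(x),\ q^2\max|x_{ij}|\big\}.
$$

Let $\mathcal Y_q$ be the class of convex $C^1$ functions $\phi$ on $[0,\infty)$ that vanish at $0$, are positive elsewhere, and satisfy $r\phi(t)\le t\phi'(t)\le q\phi(t)$. Write $\|Z\|_\phi=\inf\{s>0:\mathbb E\phi(\|Z\|/s)\le1\}$.

**Theorem 1.3.** *Let $d\ge1$ and let $(Y_j)_{1\le j\le n}$ be a martingale differences sequence whose values are arrays of order $d-1$. Let $Y$ be the array of order $d$ with slices $Y_1,\dots,Y_n$. Then for every $\phi\in\mathcal Y_q$,*
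$$
\Big\|N_q\Big(\sum_{j=1}^nY_j\Big)\Big\|_\phi\le C\,\|N_q(Y)\|_\phi .
$$

For $d=1$, the factor $\sqrt q$ multiplies only the weak variation. Related one-parameter bounds appear in [16, 24]. The point of Theorem 1.3 is that the same family of norms stands on both sides, so it can be iterated.

### 1.2. Orthomartingale differences random fields

Let $A_k=\{1,\dots,n_k\}$. For each $k\in[d]$, let $(\mathcal F^k_j)_{0\le j\le n_k}$ be a filtration, with conditional expectations $\mathbb E^k_j$.

**Definition 1.4.** An integrable random array $X$ is an *orthomartingale differences random field* if, for all $\mathbf i$ and $k$, the variable $X_{\mathbf i}$ is $\mathcal F^k_{i_k}$-measurable and $\mathbb E^k_{i_k-1}X_{\mathbf i}=0$. The filtrations are *commuting* if the operators $\mathbb E^k_j$ commute.

In the commuting case, with $\mathcal F_{\mathbf i}=\bigcap_k\mathcal F^k_{i_k}$, this is the notion used in [11]. We assume commutation only where we say so. Put
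$$
S_{\mathbf m}=\sum_{\mathbf i\preccurlyeq\mathbf m}X_{\mathbf i},\qquad S^*=\max_{\mathbf m\preccurlyeq\mathbf n}\|S_{\mathbf m}\|,
$$
where $\preccurlyeq$ is the coordinatewise order. Our main result is the following.

**Theorem 1.5.** *Every $B$-valued orthomartingale differences random field satisfies $\|S^*\|_\phi\le C\|N_q(X)\|_\phi$ for all $q\ge2$ and $\phi\in\mathcal Y_q$. In particular,*
$$
\|S^*\|_q\le C\sum_\pi q^{\deg\pi}\big\||X|_\pi\big\|_q, \tag{1.3}
$$
*and for all $x>0$,*
$$
\mathbb P\{S^*>Cx\}\le q\int_0^\infty\mathbb P\{N_q(X)>xu\}\min\{u^{q-1},u^{r-1}\}\,du. \tag{1.4}
$$

**Corollary 1.6.** *Suppose that $|X|_r\le b_0$ almost surely, and that $|X|_\pi\le b_\pi$ almost surely for each scheme of positive degree. Then for $x\ge b_0$,*
$$
\mathbb P\{S^*>Cx\}\le\exp\Big(2-\min_{\deg\pi>0}(x/b_\pi)^{1/\deg\pi}\Big).
$$

Indeed, if the minimum is at least $2$, take it as $q$ in (1.3) and apply Markov's inequality.

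*Remark 1.7.* For real-valued fields there is another route to (1.3), which we have not seen in the literature. One inserts exponential multipliers direction by direction, using the sharp Rosenthal inequality [15, 21], and then quotes [2]. For product filtrations one can also decouple by [15] and quote [1]. Both routes rest on a comparison with conditionally independent sums. Our proof needs only (1.2), and it does not use (1.1).

We turn to optimality. A *copy* of an array $a$ is obtained from it by replacing some slices by zero, inserting zero slices and relabelling the sets $A_k$. An *$\varepsilon$-copy* is an array within $|\cdot|_r$-distance $\varepsilon$ of a copy.

**Theorem 1.8.** *Let $B$ be a Hilbert space, with $r=2$ and $D=1$. Let $a$ be a nonzero array of order $d$, let $q\ge2$ and $\varepsilon>0$. There is an orthomartingale differences random field with commuting filtrations which is an $\varepsilon$-copy of $a$ for every outcome and satisfies*
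$$
\mathbb P\{\|S_{\mathbf n}\|>cN_q(a)\}\ge c^q .
$$

For this field $N_q(X)\le N_q(a)+q^d\varepsilon$, while $\|S_{\mathbf n}\|_q\ge c^2N_q(a)$. Consequently, suppose that a functional $F$ is uniformly continuous for $|\cdot|_2$, does not increase on passing to a copy, and satisfies $\|S_{\mathbf n}\|_q\le\|F(X)\|_q$ for all fields. Then $F\ge c^2N_q$.

The increments can also be replaced by conditional variances. For commuting filtrations and $K\subset[d]$, define the real array
$$
\sigma^K_{\mathbf i}=\Big(\Big(\prod_{k\notin K}\mathbb E^k_{i_k-1}\Big)\|X_{\mathbf i}\|^2\Big)^{1/2}.
$$

**Theorem 1.9.** *Let $B$ be $(2,D)$-smooth, and let $X$ be an orthomartingale differences random field with commuting filtrations. For $p\ge4$,*
$$
\|S^*\|_p\le C\sum_{\pi=(K,\emptyset,\mathcal P)}p^{\deg\pi}\big\||\sigma^K|_\pi\big\|_p . \tag{1.5}
$$

*Remark 1.10.* Let $d=2$ and suppose that, almost surely,

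- $\sum_{i,j}\mathbb E[\|X_{ij}\|^2\mid\mathcal F_{i-1,j-1}]\le b_1^2$ and $\|\sigma^\emptyset\|_{\rm op}\le b_2$;
- all the sums $\sum_j\mathbb E[\|X_{ij}\|^2\mid\mathcal F_{i,j-1}]$ and $\sum_i\mathbb E[\|X_{ij}\|^2\mid\mathcal F_{i-1,j}]$ are at most $b_3^2$;
- $\max\|X_{ij}\|\le b_4$.

Then (1.5) and Markov's inequality give
$$
\mathbb P\{S^*>x\}\le C\exp\Big(-c\min\Big\{\frac{x^2}{b_1^2},\frac x{b_2},\Big(\frac x{b_3}\Big)^{2/3},\Big(\frac x{b_4}\Big)^{1/2}\Big\}\Big).
$$
These are the four regimes that Giné, Latała and Zinn [10] found for $U$-statistics. Their operator norm, like those in Theorem 1.5, takes cancellations into account, whereas $b_2$ does not.

## 2. Applications

### 2.1. Linear regression

Consider real observations $Z_{\mathbf i}=\theta\varphi_{\mathbf i}+\varepsilon_{\mathbf i}$, $\mathbf 1\preccurlyeq\mathbf i\preccurlyeq\mathbf n$, and the estimator $\hat\theta=\sum\varphi_{\mathbf i}Z_{\mathbf i}/\sum\varphi_{\mathbf i}^2$. Assume that:

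- (A.1) the array $\varphi$ is deterministic and nonzero;
- (A.2) $(\varepsilon_{\mathbf i})$ is an orthomartingale differences random field with commuting filtrations;
- (A.3) $\mathbb E[\varepsilon_{\mathbf i}^2\mid\mathcal F_{\mathbf i-\mathbf 1}]\le s^2$ almost surely for all $\mathbf i$.

Let $a_{\mathbf i}=|\varphi_{\mathbf i}|/|\varphi|_2$, and let $\delta$ be the largest $|a|_\pi$ among schemes with $L=\emptyset$ and $\deg\pi\ge1$. For $d=2$ this is $\|a\|_{\rm op}$.

**Theorem 2.1.** *Under (A.1)–(A.3), for every $p\ge4$,*
$$
\mathbb P\Big\{|\hat\theta-\theta|\,|\varphi|_2>C\Big(s\sqrt p+p^d\delta^{1-2/p}\max_{\mathbf i}\|\varepsilon_{\mathbf i}\|_p\Big)\Big\}\le e^{-p}.
$$

Thus confidence intervals have Gaussian width when $\delta$ is small. For example, let $\varphi$ be the indicator of a set $\Gamma\subset\mathbb Z^2$ with at most $w$ points in each row and column. Then $\delta\le w|\Gamma|^{-1/2}$ by Schur's test. Some condition on the design is needed: for constant $\varphi$ on a large box and products of signs as noise, $\delta=1$ and the true width is of order $p^{d/2}$.

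### 2.2. Gaussian chaos with predictable coefficients

**Theorem 2.2.** *Let $B$ be $(2,D)$-smooth, let $q\ge 2$, and let $g^k_j$ be independent standard Gaussian variables. Suppose that $a_{\mathbf i}\in L^q(B)$ is measurable with respect to $\sigma(g^k_j:k\in[d],\,j<i_k)$. For $X_{\mathbf i}=a_{\mathbf i}g^1_{i_1}\cdots g^d_{i_d}$,*
$$
\|S^*\|_q\le C\sum_{\pi=(\emptyset,L,\mathcal P)}q^{|\mathcal P|/2}\big\||a|_\pi\big\|_q .
$$

For deterministic coefficients this is the upper bound in (1.1) when $B=\mathbb R$, and it follows from [3] for general $B$.

## 3. Proofs

### 3.1. Proofs of Theorems 1.3 and 1.5

We write $N=N_q$ when no confusion can arise.

**Lemma 3.1.** *Let $x$ be an array of order $d\ge1$, with slices $x_j$, $j\in A_d$.*

1. *$N$ is a norm, and it does not increase on passing to a copy.*
2. *$|x|_r\le N(x)\le q^d|x|_r$. Moreover $N_{q'}\le2^dN_q$ for $q\le q'\le2q$.*
3. *$q\max_jN(x_j)\le N(x)\le\max\{\sum_jN(x_j),\,q\max_jN(x_j)\}$.*

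*Proof.* For (1), replacing slices by zero either removes terms from a maximum or a sum, or amounts to multiplying some $u^J$ by an indicator. For (2), the Cauchy–Schwarz inequality and $r\le2$ give $|x|_\pi\le|x|_r$, with equality for $L=[d]$. Also $\deg\pi\le d$.

The lower bound in (3) comes from the schemes with $d\in K$, whose contribution is exactly $q\max_jN(x_j)$. If $d$ belongs to $L$ or to a block with at least two elements, the triangle inequality gives $q^{\deg\pi}|x|_\pi\le\sum_jN(x_j)$. If $\{d\}\in\mathcal P$, then
$$
q^{\deg\pi}|x|_\pi\le\Big(q\sum_jN(x_j)^2\Big)^{1/2}\le\Big(q\max_jN(x_j)\sum_jN(x_j)\Big)^{1/2}.\qquad\square
$$

The next two inequalities go back to Doob and Garsia. We include proofs because the constants matter. For a single filtration we write $\mathbb E_j$ for the conditional expectations.

**Lemma 3.2.** *Let $\phi\in\mathcal Y_q$. For a non-negative submartingale $(M_j)_{j\le n}$ and non-negative variables $Z_j$,*
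$$
\|\max_jM_j\|_\phi\le\frac{2r}{r-1}\|M_n\|_\phi,\qquad\Big\|\sum_j\mathbb E_{j-1}Z_j\Big\|_\phi\le q\Big\|\sum_jZ_j\Big\|_\phi .
$$

*Proof.* Doob's weak inequality for $(M_j-t)_+$ gives $t\,\mathbb P\{\max M_j>2t\}\le\mathbb E[M_n\mathbf 1_{\{M_n>t\}}]$. Since $\phi(t)/t^r$ is non-decreasing, integration by parts shows that $y\int_0^y\phi'(t)t^{-1}dt\le\frac r{r-1}\phi(y)$. Hence $\mathbb E\phi(\max M_j/2)\le\frac r{r-1}\mathbb E\phi(M_n)$, and the first claim follows by convexity.

For the second we may assume that the $Z_j$ are bounded. Put $Z=\sum Z_j$ and $V_j=\sum_{l\le j}\mathbb E_{l-1}Z_l$. As $V_j$ is predictable,
$$
\mathbb E\phi(V_n)\le\sum_j\mathbb E[\phi'(V_j)Z_j]\le\mathbb E[\phi'(V_n)Z].
$$
Convexity and $t\phi'\le q\phi$ give $\phi(qZ)\ge q\phi'(V_n)Z-(q-1)\phi(V_n)$. Therefore $\mathbb E\phi(qZ)\ge\mathbb E\phi(V_n)$. $\square$

For vectors $\theta^k\in\mathbb R^{A_k}$, write $a[\theta]=\sum_{\mathbf i}a_{\mathbf i}\prod_k\theta^k_{i_k}$. Let $\zeta=(\zeta^k_j)$ consist of independent copies of $1-\mathcal E$, where $\mathcal E$ is standard exponential. Let $\xi=(\xi^k_j)$ consist of independent variables with the Laplace density $e^{-|t|}/2$. Since $\xi$ is distributed as the difference of two independent copies of $\zeta$,
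$$
\|a[\xi]\|_q\le2^d\|a[\zeta]\|_q. \tag{3.1}
$$

**Lemma 3.3.** *For each array $a$ there are numbers $\varepsilon_\nu\to0$ and orthomartingale differences random fields $X^\nu$ with commuting filtrations such that $X^\nu$ is always an $\varepsilon_\nu$-copy of $a$, and the sum of its entries converges in law to $a[\zeta]$.*

*Proof.* Fix $\beta\in(1/r,1)$ and let $\alpha=\nu^{-\beta}$, where $\nu\ge2$ is an integer. Take independent variables $T^k_j$ with $\mathbb P\{T^k_j>l\}=(1-\alpha)^l$ for $l=0,1,\dots$. Put
$$
\eta^k_{j,l}=\mathbf 1\{T^k_j=l\}-\alpha\mathbf 1\{T^k_j\ge l\},\qquad j\in A_k,\ 1\le l\le\nu .
$$
With the lexicographic order on $(j,l)$, these are $d$ independent martingale differences sequences. So the entries $a_{\mathbf i}\prod_k\eta^k_{i_k,l_k}$ form an orthomartingale differences random field for product filtrations, and such filtrations commute.

Replacing each $\eta^k_{j,l}$ by $\mathbf 1\{T^k_j=l\}$ produces a copy of $a$. The error in $|\cdot|_r$ is at most $((1+\alpha\nu^{1/r})^d-1)|a|_r$, which tends to $0$. Finally, since $\alpha\nu\to\infty$,
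$$
\sum_l\eta^k_{j,l}=\mathbf 1\{T^k_j\le\nu\}-\alpha\min\{T^k_j,\nu\}
$$
converges in law to $1-\mathcal E$. $\square$

We prove Theorems 1.3 and 1.5 by induction on $d$, for all $(r,D)$-smooth spaces at once, together with the estimate
$$
\|a[\zeta]\|_q+\|a[\xi]\|_q\le CN_q(a) \tag{3.2}
$$
for deterministic arrays of order $d$. For order $0$, (3.2) is trivial. Fix $d\ge1$ and assume all the assertions for smaller orders. The main step is the following.

**Lemma 3.4.** *In the setting of Theorem 1.3, suppose that $N(Y)\le1$ almost surely. Then $\mathbb P\{N(\sum_jY_j)>C_0\}\le e^{-q}$, where $C_0\ge1$ depends only on $d,r,D$.*

*Proof.* Let $(\mathcal F_j)$ be the filtration and $S=\sum_jY_j$. Let $\kappa$ be $1$ plus the logarithm of the number of schemes of $[d-1]$. Fix such a scheme $\pi=(K,L,\mathcal P)$ and set
$$
\Omega_0=\{q^{\deg\pi}|S|_\pi>x\}.
$$
By the union bound, it suffices to show that $\mathbb P(\Omega_0)\ge e^{-\kappa q}$ implies $x\le C$.

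*Step 1: multilinear notation.* Let $\mathcal B=\mathcal P\cup\{\{k\}:k\in K\}$, and let $B'=\ell_r(A_L;B)$, which is again $(r,D)$-smooth. An array $y$ of order $d-1$ can be viewed as a $B'$-valued array indexed by $\prod_{J\in\mathcal B}A_J$. This defines $y[\theta]\in B'$ for $\theta\in\Theta=\prod_{J\in\mathcal B}\mathbb R^{A_J}$. If $\mathcal B$ is empty, $\Theta$ is a point and $y[\theta]=y$.

Let $U\subset\Theta$ consist of those $u$ for which $|u^J|_2\le\sqrt q$ when $J\in\mathcal P$, and $u^{\{k\}}$ is $q$ times a coordinate vector when $k\in K$. Then
$$
q^{\deg\pi}|y|_\pi=\sup_{u\in U}\|y[u]\|.
$$

Let $\xi\in\Theta$ have independent Laplace coordinates, and let $\gamma$ be its law. A scheme of $\mathcal B$ yields a scheme of $[d-1]$ by taking unions of blocks and adjoining $L$ to its second component. The norm stays the same and the degree does not decrease. Since $|\mathcal B|\le d-1$, the induction hypothesis (3.2) in $B'$ and Lemma 3.1(2) give
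$$
\|y[\xi]\|_{2q}\le C_1N(y). \tag{3.3}
$$

*Step 2: change of measure.* Let $g_u$ be the density of the law of $u+\xi$ with respect to $\gamma$. In one coordinate,
$$
\frac12\int e^{|t|-2|t-v|}\,dt=\frac23e^{|v|}+\frac13e^{-2|v|}\le\exp\big(\min\{|v|,9v^2/8\}\big),
$$
where the quadratic bound is Hoeffding's lemma. Hence $\int g_u^2\,d\gamma\le e^{2dq}$ for $u\in U$.

By separability we can choose $\mathcal F_n$-measurable, countably valued $u(\omega)\in U$ and $f(\omega)\in(B')^*$ with $\|f\|\le1$ and $f(S[u])>x$ on $\Omega_0$. On $\Omega\times\Theta$ put
$$
\mathbb P'=\mathbb P\otimes\gamma,\qquad\Lambda(\omega,\theta)=\frac{\mathbf 1_{\Omega_0}(\omega)\,g_{u(\omega)}(\theta)}{\mathbb P(\Omega_0)},\qquad\mathbb Q=\Lambda\,\mathbb P'.
$$
Under $\mathbb Q$, the point $\omega$ has law $\mathbb P(\cdot\mid\Omega_0)$ and $\theta=u(\omega)+\xi$, with $\xi$ independent of $\omega$.

Let $\mathcal G_j=\mathcal F_j\otimes\mathrm{Borel}(\Theta)$ and $\Lambda_j=\mathbb E'[\Lambda\mid\mathcal G_j]$, and put $h=\kappa+d$. Conditional Jensen's inequality gives
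$$
\int\Lambda_j^2\,d\gamma\le\mathbb E_j\int\Lambda^2\,d\gamma\le e^{2hq}\quad\text{almost surely}. \tag{3.4}
$$

Set $\rho_j=\Lambda_j/\Lambda_{j-1}$, with $0/0=1$, and $\psi(t)=t\log t-t+1$. By telescoping and Jensen's inequality,
$$
\sum_j\mathbb E'[\Lambda_{j-1}\psi(\rho_j)]=\mathbb E'[\Lambda\log\Lambda]-\mathbb E'[\Lambda_0\log\Lambda_0]\le\log\mathbb E'[\Lambda^2]\le2hq .
$$
Let $w_j=\rho_j^{-1}\mathbf 1\{\rho_j\ge1/2\}\in[0,2]$. From $\psi(t)\ge(\sqrt t-1)^2$ we get $\rho_j(1-w_j)^2\le6\psi(\rho_j)$ and $\mathbf 1\{\rho_j<1/2\}\le12\psi(\rho_j)$. Therefore
$$
\mathbb E_{\mathbb Q}\sum_j(1-w_j)^2\le12hq,\qquad\sum_j\mathbb E'\big[\Lambda_{j-1}\mathbf 1\{\rho_j<1/2\}\big]\le24hq. \tag{3.5}
$$

*Step 3: decomposition.* The variables $Z_j=Y_j[\theta]$ are martingale differences for $(\mathcal G_j)$ under $\mathbb P'$. They have all moments under both $\mathbb P'$ and $\mathbb Q$. By Bayes' formula, $\mathbb Q$-almost surely,
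$$
c_j:=\mathbb E_{\mathbb Q}[w_jZ_j\mid\mathcal G_{j-1}]=\mathbb E'[\rho_jw_jZ_j\mid\mathcal G_{j-1}]=-\mathbb E'\big[Z_j\mathbf 1\{\rho_j<1/2\}\mid\mathcal G_{j-1}\big]. \tag{3.6}
$$
The noise is centred and independent of $\omega$, so multilinearity gives $\mathbb E_{\mathbb Q}f(S[\theta])=\mathbb E_{\mathbb Q}f(S[u])\ge x$. Consequently $x\le I_1+I_2+I_3$, where
$$
I_1=\mathbb E_{\mathbb Q}\Big\|\sum_j(w_jZ_j-c_j)\Big\|,\quad I_2=\mathbb E_{\mathbb Q}\sum_j(1-w_j)f(Z_j),\quad I_3=\mathbb E_{\mathbb Q}\sum_j\|c_j\| .
$$

*Step 4: the terms $I_1$ and $I_2$.* Fix $\omega$ and expand
$$
Y_j[u+\xi]=\sum_{\mathcal Q\subset\mathcal B}\ \sum_{\mathbf i_I}z^{\mathcal Q}_{\mathbf i_I,j}\prod_{J\in\mathcal Q}\xi^J_{\mathbf i_J},\qquad I=\bigcup_{J\in\mathcal Q}J .
$$
Here $z^{\mathcal Q}$ is the $B'$-valued array obtained by contracting $Y$ with the vectors $u^J$, $J\notin\mathcal Q$. Consider the two schemes of $[d]$
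$$
\big(K\setminus I,\ L\cup I\cup\{d\},\ \mathcal P\setminus\mathcal Q\big),\qquad\big(K\setminus I,\ L,\ (\mathcal P\setminus\mathcal Q)\cup\{I\cup\{d\}\}\big).
$$
Since $N(Y)\le1$, they give respectively
$$
\sum_{\mathbf i_I,j}\|z^{\mathcal Q}_{\mathbf i_I,j}\|^r\le1,\qquad\sum_{\mathbf i_I,j}f(z^{\mathcal Q}_{\mathbf i_I,j})^2\le\frac1q .
$$
The coordinates of $\xi$ have variance $2$. Combine the first bound with (1.2), used once for each block of $\mathcal Q$, and the second with orthogonality. We obtain
$$
\Big(\mathbb E_{\mathbb Q}\sum_j\|Z_j\|^r\Big)^{1/r}\le(3D)^d,\qquad\mathbb E_{\mathbb Q}\sum_jf(Z_j)^2\le\frac{3^d}q .
$$
The variables $w_jZ_j-c_j$ are martingale differences under $\mathbb Q$, so (1.2) yields $I_1\le4D(3D)^d$. The Cauchy–Schwarz inequality and (3.5) yield $I_2\le(12h\,3^d)^{1/2}$.

*Step 5: the term $I_3$.* For any $b>0$,
$$
\|Z_j\|\mathbf 1\{\rho_j<1/2\}\le b\,\mathbf 1\{\rho_j<1/2\}+b^{1-q}\|Z_j\|^q .
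$$
The Cauchy–Schwarz inequality in $\theta$, with (3.3) and (3.4), gives
$$
\mathbb E'[\Lambda_{j-1}\|Z_j\|^q]\le(C_1e^h)^q\,\mathbb E\,N(Y_j)^q.
$$
By Lemma 3.1, $N(Y_j)\le1/q$ and $\sum_jN(Y_j)^r\le q^{r(d-1)}$. Hence
$$
\sum_jN(Y_j)^q\le q^{rd-q}\le(4^d/q)^q .
$$
Choose $b=4^dC_1e^h/q$. Then (3.5) and (3.6) give $I_3\le24hqb+b\le C$. Thus $x\le C$. $\square$

*Proof of Theorem 1.3 for order $d$.* We use Davis' decomposition and Burkholder's good-$\lambda$ method [6]. Assume that $\|N(Y)\|_\phi<\infty$. Put $y_0=0$ and
$$
y_j=\max_{l\le j}N(Y_l),\qquad R_j=Y_j\mathbf 1\{N(Y_j)>2y_{j-1}\},\qquad Y_j'=Y_j-R_j+\mathbb E_{j-1}R_j .
$$
Then $(Y'_j)$ is a martingale differences sequence, $qy_n\le N(Y)$, and $\sum_jN(R_j)\le2y_n$. Since $\mathbb E_{j-1}R_j=-\mathbb E_{j-1}(Y_j-R_j)$, we also have
$$
N(\mathbb E_{j-1}R_j)\le2y_{j-1},\qquad N(Y_j')\le4y_{j-1}.
$$
By Lemma 3.2, $\Sigma=\sum_j\mathbb E_{j-1}N(R_j)$ satisfies $\|\Sigma\|_\phi\le2\|N(Y)\|_\phi$. By Lemma 3.1, $N(Y')\le N(Y)+\Sigma+2qy_n$. Therefore $T=\max\{N(Y'),4qy_n\}$ satisfies $\|T\|_\phi\le C\|N(Y)\|_\phi$.

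Let $M_0=0$ and $M_j=\max_{k\le j}N(\sum_{l\le k}Y'_l)$. Since $N(\sum_jY_j)\le M_n+2y_n+\Sigma$, it remains to prove that $\|M_n\|_\phi\le C\|T\|_\phi$.

Let $\epsilon=1/(4C_0)$ and $\lambda>0$. Write $Y'_{<j}$ for $Y'$ with the slices $l\ge j$ replaced by zero. Define the martingale differences
$$
\hat Y_j=Y_j'\,\mathbf 1\big\{\lambda<M_{j-1}\le2\lambda,\ N(Y'_{<j})\le\epsilon\lambda,\ 4qy_{j-1}\le\epsilon\lambda\big\}.
$$
If $j$ is the last index at which the indicator equals $1$, Lemma 3.1 gives
$$
N(\hat Y)\le N(Y'_{<j})+qN(Y'_j)\le2\epsilon\lambda.
$$

Let $\tau$ and $\tau'$ be the first times at which $M_j$ exceeds $\lambda$ and $2\lambda$. On $\{M_n>2\lambda,\ T\le\epsilon\lambda\}$, the indicator equals $1$ exactly for $\tau<j\le\tau'$. On this event,
$$
N\Big(\sum_j\hat Y_j\Big)>2\lambda-\lambda-\epsilon\lambda\ge2\epsilon\lambda C_0 .
$$
Under $\mathbb P(\cdot\mid\tau=k)$, the sequence $(\hat Y_j)$ is still a martingale differences sequence. Apply Lemma 3.4 to $\hat Y/(2\epsilon\lambda)$ under each of these measures and sum over $k$. This gives
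$$
\mathbb P\{M_n>2\lambda\}\le e^{-q}\,\mathbb P\{M_n>\lambda\}+\mathbb P\{T>\epsilon\lambda\}.
$$
Integrating against $\phi'(\lambda)\,d\lambda$ and using $\phi(2t)\le2^q\phi(t)$, we get
$$
\mathbb E\phi(M_n/2)\le(2/e)^q\,\mathbb E\phi(M_n/2)+\mathbb E\phi(T/\epsilon).
$$
All terms are finite because $M_n\le nT$, and $(2/e)^q<2/3$. Homogeneity and convexity now give $\|M_n\|_\phi\le6\epsilon^{-1}\|T\|_\phi$. $\square$

*Proof of Theorem 1.5 and of (3.2) for order $d$.* For each $k$, the process
$$
j\mapsto\max_{m_1,\dots,m_{k-1}}\|S_{(m_1,\dots,m_{k-1},j,n_{k+1},\dots,n_d)}\|
$$
is a submartingale for $(\mathcal F^k_j)_j$. Applying Lemma 3.2 $d$ times gives $\|S^*\|_\phi\le C\|S_{\mathbf n}\|_\phi$.

Let $X^{(k)}$ be the array of order $k$ obtained by summing $X$ over its last $d-k$ coordinates. Its slices in direction $k$ are martingale differences with sum $X^{(k-1)}$. Theorem 1.3, now known up to order $d$, gives
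$$
\|N(X^{(k-1)})\|_\phi\le C\|N(X^{(k)})\|_\phi,\qquad 1\le k\le d.
$$
Since $X^{(0)}=S_{\mathbf n}$ and $X^{(d)}=X$, the first assertion follows. The choice $\phi(t)=t^q$ gives (1.3).

The function $\phi_0(t)=q\int_0^t\min\{u^{q-1},u^{r-1}\}\,du$ belongs to $\mathcal Y_q$, and $\phi_0(1)=1$. The right side of (1.4) equals $\alpha=\mathbb E\phi_0(N(X)/x)$, which we may assume positive and finite. Taking $\phi=\phi_0(\cdot/x)/\alpha$ gives $\mathbb E\phi_0(S^*/(Cx))\le\alpha$, and Markov's inequality yields (1.4).

Finally, the fields of Lemma 3.3 satisfy $N(X^\nu)\le N(a)+q^d\varepsilon_\nu$. The inequality just proved, Fatou's lemma and (3.1) give (3.2). The induction is complete. $\square$

### 3.2. Proofs of Theorems 1.8 and 1.9

The next lower bound is of a known kind (compare [2, 3, 17]).

**Lemma 3.5.** *If $B$ is a Hilbert space and $r=2$, then $N_q(a)\le C\|a[\xi]\|_q$.*

*Proof.* We use two facts, valid for coefficients $y$ in any Banach space. First, by Jensen's inequality,
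$$
\Big\|\sum_j\xi^k_jy_j\Big\|_q\ge\|\xi^k_1\|_q\max_j\|y_j\|\ge\frac qe\max_j\|y_j\|.
$$
Second, for $J\ne\emptyset$ and $|u|_2\le1$,
$$
\Big\|\sum_{\mathbf i_J}y_{\mathbf i_J}\prod_{k\in J}\xi^k_{i_k}\Big\|_q\ge c\sqrt q\,\Big\|\sum_{\mathbf i_J}u_{\mathbf i_J}y_{\mathbf i_J}\Big\|.
$$
To prove this, apply a norming functional to reduce to real coefficients. A Laplace variable is distributed as $g\sqrt{2\mathcal E}$, with $g$ standard Gaussian and independent of $\mathcal E$. Using this in one direction shows that the chaos is a mixture of centred Gaussian variables. Its $L^q$ norm is therefore at least $\|g\|_q$ times its $L^2$ norm, hence at least $c\sqrt q\,|y|_2$.

Given $\pi=(K,L,\mathcal P)$, apply the first fact to each $k\in K$ and the second to each $J\in\mathcal P$. At each step the coefficients lie in the $B$-valued $L^q$ space of the remaining variables. For the directions in $L$, use $\|\cdot\|_q\ge\|\cdot\|_2$ and orthogonality. This gives $\|a[\xi]\|_q\ge cq^{\deg\pi}|a|_\pi$. $\square$

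*Proof of Theorem 1.8.* By (3.1), (3.2) and Lemma 3.5, both $\|a[\zeta]\|_q$ and $\|a[\zeta]\|_{2q}$ lie between $cN_q(a)$ and $CN_q(a)$. The Paley–Zygmund inequality for $\|a[\zeta]\|^q$ gives $\mathbb P\{\|a[\zeta]\|>cN_q(a)\}\ge2c^q$ after decreasing $c$. By the portmanteau theorem, the field $X^\nu$ of Lemma 3.3 has the required properties for large $\nu$. $\square$

*Proof of Theorem 1.9.* We may assume that all $X_{\mathbf i}$ are in $L^p$, since otherwise the term $K=[d]$ is infinite. Let $\mathcal M$ be the sum in (1.5), and let $\mathcal N=\|N_p(\sigma^{[d]})\|_p$. As $\sigma^{[d]}_{\mathbf i}=\|X_{\mathbf i}\|$, we have $N_p(X)\le N_p(\sigma^{[d]})$. By Theorem 1.5, it suffices to show that $\mathcal N\le C\mathcal M$.

We first record a known inequality of Rosenthal type. For adapted $Z_j\ge0$ and $s\ge2$,
$$
\Big\|\sum_jZ_j\Big\|_s\le C\Big\|\sum_j\mathbb E_{j-1}Z_j\Big\|_s+Cs\Big(\sum_j\|Z_j\|_s^s\Big)^{1/s}. \tag{3.7}
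$$
To see this, put $W_j=Z_j+\mathbb E_{j-1}Z_j$. For $0<\epsilon\le1$, the norm $N_s$ of the sequence $(Z_j-\mathbb E_{j-1}Z_j)$ is at most $\epsilon\sum W_j+\epsilon^{-1}s\max W_j$. Apply Theorem 1.5 with $d=1$, and take $\epsilon$ small enough to absorb $\|\sum Z_j\|_s$.

Let $\xi$ be independent of the filtrations. For a non-negative random array $z$ in $L^p$, put
$$
\Gamma_K(z)=\Bigg(\sum_{\mathbf i_K}\mathbb E\Big|\sum_{\mathbf i_{[d]\setminus K}}z_{\mathbf i}\prod_{k\notin K}\xi^k_{i_k}\Big|^p\Bigg)^{1/p}.
$$
Suppose that $k\notin K$ and that each $z_{\mathbf i}$ is $\mathcal F^k_{i_k}$-measurable. With $z'_{\mathbf i}=(\mathbb E^k_{i_k-1}z_{\mathbf i}^2)^{1/2}$, we claim that
$$
\Gamma_K(z)\le C\,\Gamma_K(z')+Cp\,\Gamma_{K\cup\{k\}}(z). \tag{3.8}
$$

Fix $\mathbf i_K$ and write the inner sums for $z$ and $z'$ as $\sum_j\xi^k_jR_j$ and $\sum_j\xi^k_jR'_j$. Put $V=\sum_j\mathbb E^k_{j-1}R_j^2$, with $\xi$ held fixed, and $V'=\sum_j(R_j')^2$. By (3.2) for order one, followed by (3.7) with $s=p/2$,
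$$
\Big\|\sum_j\xi^k_jR_j\Big\|_p\le C\sqrt p\,\|V^{1/2}\|_p+Cp\Big(\sum_j\|R_j\|_p^p\Big)^{1/p}.
$$
For fixed $\omega$, both $V$ and $V'$ are polynomials in $\xi$ with non-negative coefficients. By the conditional Cauchy–Schwarz inequality, the coefficients of $V$ are at most those of $V'$. All mixed moments of $\xi$ are non-negative, so $\mathbb E_\xi V^m\le\mathbb E_\xi(V')^m$ for $m=\lceil p/2\rceil$. Since $p\le2m\le2p$, Lemma 3.5 and (3.2) give
$$
\sqrt p\,\|V^{1/2}\|_{L^p(\xi)}\le\sqrt p\,\|(V')^{1/2}\|_{L^{2m}(\xi)}\le C\Big\|\sum_j\xi^k_jR_j'\Big\|_{L^{2m}(\xi)}\le C\Big\|\sum_j\xi^k_jR_j'\Big\|_{L^p(\xi)}.
$$
Taking $L^p$ norms in $\omega$ and $\ell_p$ norms in $\mathbf i_K$ proves (3.8).

By Lemma 3.5, $\mathcal N\le C\Gamma_\emptyset(\sigma^{[d]})$. Apply (3.8) successively for $k=1,\dots,d$. Commutation ensures the required measurability at each stage, and we obtain
$$
\mathcal N\le C\sum_Kp^{|K|}\Gamma_K(\sigma^K).
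$$

Fix $K$. Let $v_{\mathbf i_K}$ be $p^{|K|}$ times the norm $N_p$ of the array obtained from $\sigma^K$ by fixing $\mathbf i_K$. By (3.2) and Hölder's inequality,
$$
p^{|K|}\Gamma_K(\sigma^K)\le C\big\||v|_p\big\|_p\le C\big\||v|_\infty\big\|_p^{1-2/p}\big\||v|_2\big\|_p^{2/p}.
$$
Here $\||v|_\infty\|_p\le\mathcal M$ and $|v|_2\le p^d|\sigma^K|_2$. The second inequality of Lemma 3.2 in $L^{p/2}$, used once for each $k\notin K$, gives
$$
\big\||\sigma^K|_2\big\|_p\le p^{d/2}\big\||\sigma^{[d]}|_2\big\|_p\le p^{d/2}\mathcal N.
$$
Since $p^{1/p}$ is bounded, $\mathcal N\le C\mathcal M^{1-2/p}\mathcal N^{2/p}$. As $\mathcal N<\infty$ and $p\ge4$, we conclude that $\mathcal N\le C\mathcal M$. $\square$

### 3.3. Proofs of the results of Section 2

*Proof of Theorem 2.1.* Apply Theorem 1.9 to $X_{\mathbf i}=\varphi_{\mathbf i}\varepsilon_{\mathbf i}/|\varphi|_2$, whose sum is $(\hat\theta-\theta)|\varphi|_2$. By (A.3), the only scheme of degree $1/2$ in (1.5) contributes at most $s\sqrt p$.

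For any other scheme, write $\sigma^K_{\mathbf i}=a_{\mathbf i}w_{\mathbf i}$, where $\|w_{\mathbf i}\|_p\le\|\varepsilon_{\mathbf i}\|_p$. Put $W=(\sum a_{\mathbf i}^2w_{\mathbf i}^p)^{1/p}$, so that $\|W\|_p\le\max\|\varepsilon_{\mathbf i}\|_p$. When $W>0$, split the array at the level $w_{\mathbf i}=t$, with $t=W\delta^{-2/p}$:
$$
|\sigma^K|_\pi\le t\delta+\Big(\sum_{\mathbf i}a_{\mathbf i}^2w_{\mathbf i}^2\mathbf 1\{w_{\mathbf i}>t\}\Big)^{1/2}\le t\delta+t^{1-p/2}W^{p/2}=2W\delta^{1-2/p}.
$$
The resulting bound is trivial when $W=0$. Since $\deg\pi\le d$, Markov's inequality completes the proof. $\square$

*Proof of Theorem 2.2.* Each $a_{\mathbf i}$ is independent of $\prod_kg^k_{i_k}$, so by truncation we may assume that the coefficients are bounded. Write $g^k_j=\sum_{l\le\nu}\eta^k_{j,l}$, with independent centred Gaussian variables of variance $1/\nu$. With the lexicographic order in each direction, the entries $a_{\mathbf i}\prod_k\eta^k_{i_k,l_k}$ form an orthomartingale differences random field $X^\nu$. Its partial sums include those of $X$.

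Put $s_k=\max_j(\sum_l(\eta^k_{j,l})^2)^{1/2}$ and $t_k=\max_{j,l}|\eta^k_{j,l}|$. The Cauchy–Schwarz inequality gives, for $\pi=(K,L,\mathcal P)$,
$$
|X^\nu|_\pi\le|a|_\pi\prod_{k\in K}t_k\prod_{k\notin K}s_k .
$$
As $\nu\to\infty$, we have $s_k\to1$ and $t_k\to0$ in every $L^p$ with $p<\infty$. Apply (1.3) to $X^\nu$ and pass to the limit. The terms with $K\ne\emptyset$ vanish, and the others give the stated bound. $\square$

## References

1. R. Adamczak, Moment inequalities for $U$-statistics, *Ann. Probab.* 34 (2006).
2. R. Adamczak, R. Latała, Tail and moment estimates for chaoses generated by symmetric random variables with logarithmically concave tails, *Ann. Inst. H. Poincaré Probab. Statist.* 48 (2012).
3. R. Adamczak, R. Latała, R. Meller, Moments of Gaussian chaoses in Banach spaces, *Electron. J. Probab.* 26 (2021).
4. I. Aden-Ali, On the injective norm of sums of random tensors and the moments of Gaussian chaoses, arXiv preprint (2025).
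5. J. Bourgain, Some remarks on Banach spaces in which martingale difference sequences are unconditional, *Ark. Mat.* 21 (1983).
6. D. L. Burkholder, Distribution function inequalities for martingales, *Ann. Probab.* 1 (1973).
7. O. Catoni, I. Giulini, Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression, arXiv:1712.02747.
8. I. Fazekas, Burkholder's inequality for multiindex martingales, *Ann. Math. Inform.* 32 (2005).
9. D. A. Freedman, On tail probabilities for martingales, *Ann. Probab.* 3 (1975).
10. E. Giné, R. Latała, J. Zinn, Exponential and moment inequalities for $U$-statistics, in *High Dimensional Probability II*, Birkhäuser, 2000.
11. D. Giraudo, Deviation inequalities for Banach space valued martingales differences sequences and random fields, *ESAIM Probab. Stat.* 23 (2019); arXiv:1603.00432.
12. D. Giraudo, An exponential inequality for orthomartingale differences random fields and some applications, arXiv:2106.13128.
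13. D. Giraudo, Deviation inequality for Banach-valued orthomartingales, arXiv:2212.14583.
14. D. L. Hanson, F. T. Wright, A bound on tail probabilities for quadratic forms in independent random variables, *Ann. Math. Statist.* 42 (1971).
15. P. Hitczenko, On a domination of sums of random variables by sums of conditionally independent ones, *Ann. Probab.* 22 (1994).
16. D. Janz, Self-normalised Bennett inequalities for Hilbert-valued martingales, arXiv:2608.15874.
17. R. Latała, Estimates of moments and tails of Gaussian chaoses, *Ann. Probab.* 34 (2006).
18. J. Li, J. Pipher, L. Wu, Chernoff–Hoeffding inequalities, almost orthogonality and bounded multi-parameter square functions, arXiv:2611.39239.
19. K. Marton, A measure concentration inequality for contracting Markov chains, *Geom. Funct. Anal.* 6 (1996).
20. S. V. Nagaev, On probability and moment inequalities for supermartingales and martingales, *Acta Appl. Math.* 79 (2003).
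21. I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.* 22 (1994).
22. J. Pipher, Bounded double square functions, *Ann. Inst. Fourier* 36 (1986).
23. G. Pisier, Martingales with values in uniformly convex spaces, *Israel J. Math.* 20 (1975).
24. A. Rakhlin, K. Sridharan, On equivalence of martingale tail bounds and deterministic regret inequalities, arXiv:1510.03925.
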